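# Minimax estimation of $k$ ordered Binomial proportions in an interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimating, under total squared error loss, the parameters of $k$ independent Binomial$(n,p_i)$ distributions known to satisfy $a\le p_1\le\dots\le p_k\le b$. Let $\sigma^2$ be the maximum of $p(1-p)$ on $[a,b]$, and let $\ell=\sqrt n(b-a)/\sigma$. We show that the minimax risk is asymptotic to $k\sigma^2/n$ if and only if $k/\ell\to0$. Throughout this range, it falls short of $k\sigma^2/n$ by $(1+o(1))\sigma^2/n$ times the sum of the first $k$ eigenvalues of an explicit differential operator. The error bound is uniform in $n,k,a,b$, and we construct an estimator that meets it. For instance, for fixed $a<1/2<b$ and $k=o(\sqrt n)$, the minimax risk is $\frac{k}{4n}-(1+o(1))\frac{k^2}{2n^{3/2}}$. In this case, rescaled least favourable priors converge to the eigenvalue distribution of the Gaussian unitary ensemble when $k$ is fixed, and they arrange the $p_i$ according to the semicircle law when $k\to\infty$. Similar expansions are given for bounded ordered normal means and, for fixed $0<a<b<1$, for information-normalized loss.

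*AMS subject classifications.* 62C20, 62F30, 62F12, 60B20

*Key words and phrases:* Minimax estimation, restricted parameter space, order restriction, binomial distribution, least favourable prior, random matrices

## 1. Introduction

Prior information about parameters usually takes one of two forms: bounds on their values, or an ordering among them. Both have a long literature, surveyed by van Eeden (2006). A basic question is what such information is worth, and the reduction in minimax risk is a natural measure.

Binomial experiments supply the standard example, in which response probabilities increase over $k$ doses (Ayer et al., 1955). Let $X_1,\dots,X_k$ be independent with $X_i\sim$ Binomial$(n,p_i)$, and suppose that
$$a\le p_1\le\dots\le p_k\le b,\qquad 0\le a<b\le1 .$$
We study the minimax risk $V$ under the loss $\sum_i(\delta_i-p_i)^2$. With no restriction at all, Hodges and Lehmann (1950) give the value
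$$\frac{k}{4(1+\sqrt n)^2}=\frac k{4n}-\frac{k}{2n^{3/2}}+O(kn^{-2}).$$

For $k=1$, Marchand, Perron and Gueye (2005) prove that the uniform prior on $\{a,1-a\}$ is least favourable for $[a,1-a]$ when $1-2a\le1/\sqrt{2n}$. Marchand and MacGibbon (2000) compute solutions numerically. Braess and Dette (2004) show that a fixed interval around $1/2$ does not change the minimax risk to first order. For $k\ge2$, Sackrowitz and Strawderman (1974) study the admissibility of the maximum likelihood estimator, and rates of convergence for isotonic regression are well understood (Zhang, 2002; Chatterjee, Guntuboyina and Sen, 2015). We know of no earlier determination of the reduction in minimax risk that the ordering brings.

This paper determines that reduction, up to a factor $1+o(1)$, over the whole range in which it is a vanishing fraction of the risk. That range is $k=o(\ell)$, where $\ell$ is the length of $[a,b]$ in units of the largest standard error (Corollary 1). In it, the bounds alone are worth $\lambda_1$ for each coordinate, in standardized units, where $\lambda_1<\lambda_2<\cdots$ are the eigenvalues of a one-dimensional operator. The ordering replaces the total $k\lambda_1$ by $\lambda_1+\dots+\lambda_k$ (Theorem 1). For fixed $a<1/2<b$ and $k=o(\sqrt n)$, this gives
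$$V=\frac{k}{4n}-(1+o(1))\,\frac{k^2}{2n^{3/2}},$$
so the ordering multiplies the second term of the Hodges–Lehmann risk by $k$. In the same case, least favourable proportions are asymptotically distributed like eigenvalues of a random Hermitian matrix (Theorem 2). When $k/\ell$ does not tend to zero, we show only that the reduction is a non-vanishing fraction of the risk.

In related work, Bickel (1981), Levit (1980, 1982) and Johnstone and MacGibbon (1992) connect second-order minimax risk with a principal Dirichlet eigenvalue in fixed dimension. A one-dimensional problem of this kind also arises in Sudijono, Dobriban and Tchetgen Tchetgen (2026). For fixed $k$, our answer has the form which that theory suggests. The difficulty is that $k$ may grow almost as fast as $\ell$, so that the data typically violate the ordering in many places. We deal with this by randomly setting aside the offending coordinates, at a cost proportional to their number.

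Three borrowed ideas are used. The first is the link between risk and the differential expression $2\,\mathrm{div}\,h+|h|^2$ (Brown, 1971; Stein, 1981). The second is Girardeau's (1960) correspondence between impenetrable particles and free fermions, whose relation to random matrices is reviewed by Dean et al. (2019). The third is the IMS localization formula (Cycon et al., 1987).

Section 2 contains definitions and preparatory lemmas. Section 3 treats squared error loss, least favourable priors, and information-normalized loss.

## 2. Definitions and Preliminaries

Throughout, $C$ is a positive absolute constant that may change from line to line, and $A\asymp B$ means $B/C\le A\le CB$. Limits are taken along sequences of problems in which $n,k,a,b$ may all vary, unless stated otherwise.

Let $p_0$ be the point of $[a,b]$ nearest to $1/2$, and put
$$\sigma^2=p_0(1-p_0),\qquad \eta=\frac1{\sigma\sqrt n},\qquad \tau=|1-2p_0|\,\eta,\qquad \ell=\frac{\sqrt n(b-a)}{\sigma}.$$
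We express the model in terms of $Z_i=\eta(X_i-np_0)$ and $\theta_i=\eta n(p_i-p_0)$. The interval $[a,b]$ becomes an interval $J=[t_-,t_+]$ of length $\ell$ containing $0$, and the parameter space becomes $\Theta=\{\theta\in J^k:\theta_1\le\dots\le\theta_k\}$. The variable $Z_i$ has mean $\theta_i$ and variance $v(\theta_i)$, where
$$v(t)=1-q(t)\ \text{ on } J,\qquad q(t)=\tau|t|+t^2/n .$$
On $J$, $v$ is a quadratic polynomial with $0\le v\le1$ and $v''=-2/n$. We use the formula for $q$ on the whole line. Since $b-a\le4\sigma^2$,
$$\eta^2=\tau^2+4/n,\qquad \eta\le 4/\ell. \tag{1}$$

Write $R(\theta,d)=E_\theta|d-\theta|^2$, and let $M$ be the minimax value of $R$ over $\Theta$. Then $V=\sigma^2M/n$ and $0\le M\le k$. Let $B(\pi)$ be the Bayes risk of a prior $\pi$. As the sample space is finite and $\Theta$ is compact, minimax estimators exist and $M=\max_\pi B(\pi)$.

**Definition 1.** *Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $\psi\mapsto-4\psi''+q\psi$ on $J$ with Dirichlet boundary conditions. Set*
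$$\Lambda_k=\sum_{j=1}^k\lambda_j,\qquad \rho(j)=\frac j\ell+(\tau j)^{1/3}+\Big(\frac j{\sqrt n}\Big)^{1/2},\qquad \rho=\rho(k).$$

**Lemma 1.** *We have $\lambda_j\asymp\rho(j)^2$ and $\Lambda_k\asymp k\rho^2$. Moreover, $\rho\to0$ if and only if $k/\ell\to0$, and $\eta^2\le5\rho^4$ whenever $\rho\le1$.*

**Proof.** By the min-max principle, $\lambda_j$ is at least the $j$th eigenvalue of each of the following operators:

- $-4\psi''$ on $J$, for which it is $4\pi^2j^2/\ell^2$;
- $-4\psi''+t^2\psi/n$ on $\mathbb R$, for which it is $2(2j-1)/\sqrt n$;
- if $\tau>0$, $-4\psi''+\tau|t|\psi$ on $\mathbb R$, for which it is of order $(\tau j)^{2/3}$, by the asymptotics of the zeros of $\mathrm{Ai}$ and $\mathrm{Ai}'$.

Conversely, restrict to a subinterval of $J$ containing $0$, of length $L=j/\rho(j)\le\ell$. This gives $\lambda_j\le4\pi^2j^2/L^2+\tau L+L^2/n\le(4\pi^2+2)\rho(j)^2$. The estimate of $\Lambda_k$ follows from $(j/k)\rho\le\rho(j)\le\rho$ for $j\le k$. The last two claims follow from (1). $\square$

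The next lemma is classical. It concerns a Dirichlet operator $-4(w\psi')'+q_0\psi$ on an interval $J_0$, in either of two cases. In the first, $J_0$ is compact, $w$ is smooth and positive, and $q_0\ge0$ is Lipschitz. In the second, $J_0$ is unbounded, $w=1$, and $q_0$ is a nonzero combination of $|t|$ and $t^2$ with nonnegative coefficients. In both cases the eigenvalues $\nu_1<\nu_2<\cdots$ are simple; let $\psi_j$ be the eigenfunctions. The *chamber* $W_l$ is the set of points $t_1<\dots<t_l$ in the interior of $J_0$.

**Lemma 2.** *A multiple $u_l$ of $\det[\psi_j(t_i)]_{i,j\le l}$ is positive on $W_l$ with $\int_{W_l}u_l^2=1$. It vanishes on $\partial W_l$ and satisfies*
$$\sum_i\big\{-4\partial_i\big(w(t_i)\partial_iu_l\big)+q_0(t_i)u_l\big\}=(\nu_1+\dots+\nu_l)\,u_l .$$
*Among $g\in H^1_0(W_l)$ with $\int g^2=1$, the energy $\int\sum_i\{4w(t_i)(\partial_ig)^2+q_0(t_i)g^2\}$ has minimum $\nu_1+\dots+\nu_l$, attained only at $\pm u_l$.*

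**Proof.** The equation is immediate. Extend $g$ antisymmetrically to $J_0^l$ and expand it in the determinants formed from $l$ distinct eigenfunctions. This gives the minimum and the uniqueness of the minimizer. The absolute value of a minimizer is again a minimizer, so the determinant has constant sign on $W_l$. It has no zero there by the strong maximum principle. $\square$

Our estimators are smoothed versions of $Z+h(Z)$. The smoothing makes Stein's identity usable for Binomial data.

**Definition 2.** *Fix $r\in(0,1/32]$ and put $\varepsilon=r^{2/5}$ and $c=r^{-3/5}$, so that $\varepsilon\le1/4$, $cr=\varepsilon$ and $\varepsilon c\ge2$. Let $\xi_1,\dots,\xi_k$ be independent of each other and of $Z$, with logistic density $\kappa(t)=\varepsilon/\{4\cosh^2(\varepsilon t/2)\}$. Set*
$$Y_i=Z_i+3ci+\xi_i,\qquad \zeta_i=Y_i-\theta_i-3ci .$$
*A field is a $C^1$ map $h:\mathbb R^k\to\mathbb R^k$ that grows at most polynomially, together with its first derivatives. For a field $h$, define*
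$$\bar h(Z)=E[h(Y)\mid Z],\qquad d_h=Z+(1-2\varepsilon)\bar h(Z),\qquad Q(h)=2\,\mathrm{div}\,h+|h|^2 .$$

**Lemma 3.** *Let $\eta\le1$, let $\theta\in\Theta$, and let $h$ be a field.*

*(a) $E_\theta e^{\pm\varepsilon\zeta_i/2}\le2$ and $E_\theta(Y_i-\theta_i)^2\le Cc^2k^2$.*

*(b) $E_\theta[(Z_i-\theta_i)\bar h_i(Z)]=v(\theta_i)\{E_\theta\partial_ih_i(Y)+e_i\}$, where $|e_i|\le2\eta\varepsilon^2E_\theta|h_i(Y)|$. Also, $|E_\theta\partial_ih_i(Y)|\le\varepsilon E_\theta|h_i(Y)|$.*

*(c) $R(\theta,d_h)\le k-(1-\varepsilon)\sum_iq(\theta_i)+(1-2\varepsilon)E_\theta Q(h)(Y)+k\eta^2$.*

**Proof.** (a) We have $Ee^{\pm\varepsilon\xi_i/2}=\pi/2$. The variable $Z_i-\theta_i$ is a sum of independent centred terms bounded by $\eta\le1$, with total variance at most $1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $E_\theta e^{\pm\varepsilon(Z_i-\theta_i)/2}\le e^{\varepsilon^2/4}$, and the first bound follows. The second follows from $E\xi_i^2=\pi^2/(3\varepsilon^2)\le Cc^2$.

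(b) Let $X_i'$ be $X_i$ with its last trial removed. For any function $g$,
$$E[(X_i-np_i)g(X_i)]=np_i(1-p_i)\,E[g(X_i'+1)-g(X_i')].$$
Writing the difference as an integral of the derivative gives
$$E_\theta[(Z_i-\theta_i)\bar h_i(Z)]=v(\theta_i)\,E_\theta\,\partial_i\bar h_i(Z^*),$$
where $Z^*$ differs from $Z$ only in coordinate $i$, and by at most $\eta$. The logistic density satisfies
$$|\kappa'|\le\varepsilon\kappa,\qquad|\kappa''|\le\varepsilon^2\kappa,\qquad\kappa(t+s)\le e^{\varepsilon|s|}\kappa(t).$$
Put $H_i=E[\,|h_i(Y)|\mid Z]$. Differentiating the density under the integral, we obtain $|\partial_i\bar h_i(Z)|\le\varepsilon H_i$, and $|\partial_i^2\bar h_i|\le2\varepsilon^2H_i$ on the segment from $Z$ to $Z^*$. Since $\partial_i\bar h_i(Z)=E[\partial_ih_i(Y)\mid Z]$, both claims follow.

(c) Put $\beta=1-2\varepsilon$ and $q_i=q(\theta_i)\in[0,1]$. Expand the square, and use (b), Jensen's inequality and $\beta^2=\beta-2\varepsilon\beta$:
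$$R(\theta,d_h)\le k-\sum_iq_i+\beta E_\theta Q(h)(Y)+2\varepsilon\beta\sum_iE_\theta\big[(q_i+2\eta\varepsilon)|h_i(Y)|-h_i(Y)^2\big].$$
The last term is at most $\frac\varepsilon2\sum_i(q_i+2\eta\varepsilon)^2\le\varepsilon\sum_iq_i+k\eta^2$. $\square$

We would like to take $h=2\nabla\log u_k$, but this is defined only on the chamber, and $Y$ need not lie there. The next construction removes the coordinates responsible.

**Definition 3.** *Let $y_0=t_-$, $y_{k+1}=t_++3c(k+1)$ and $J'=[y_0,y_{k+1}]$. Fix a smooth $\alpha:\mathbb R\to[0,\pi/2]$ with $\alpha=\pi/2$ on $(-\infty,1]$, $\alpha=0$ on $[2,\infty)$ and $|\alpha'|\le2$. For $y\in\mathbb R^k$, a pair $e=(i,j)$ with $0\le i<j\le k+1$, and a set $F$ of such pairs, put*
$$\alpha_e(y)=\alpha\Big(\frac{y_j-y_i}{c(j-i)}\Big),\qquad\chi_F=\prod_{e\in F}\sin\alpha_e\prod_{e\notin F}\cos\alpha_e .$$
*Let $I(F)$ be the set of indices in $\{1,\dots,k\}$ that belong to no pair of $F$. Let $N(y)$ be the number of pairs with $y_j-y_i<2c(j-i)$.*

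Thus $\sum_F\chi_F^2=1$, and $\chi_F^2(y)$ is the probability of obtaining $F$ when each pair $e$ is selected independently with probability $\sin^2\alpha_e(y)$. If $\chi_F(y)\ne0$, then
$$k-|I(F)|\le2|F|\le2N(y). \tag{2}$$
On the support of $\chi_F$, the coordinates $y_{I(F)}$ are increasing, and they are at distance at least $c$ from each other and from the ends of $J'$. They therefore lie in a compact subset of the chamber of $J'$ of dimension $|I(F)|$.

For a function $w$ with $0<w\le2$, write $Q_w(h)=\sum_i\{2\partial_ih_i+h_i^2/w(y_i)\}$, so that $Q_1=Q$.

**Lemma 4.** *(a) If $\eta\le1$, then $E_\theta N(Y)\le Ckr^4$ for all $\theta\in\Theta$.*

*(b) For each $F$, let $h^F$ be an $\mathbb R^k$-valued $C^1$ map defined near the support of $\chi_F$, and put $h=\sum_F\chi_F^2h^F$. Then*
$$Q_w(h)\le\sum_F\chi_F^2\,Q_w(h^F)+CN .$$

**Proof.** (a) Put $\zeta_0=\zeta_{k+1}=0$. Because $\theta\in\Theta$, a pair counted by $N(Y)$ has $\zeta_i-\zeta_j>c(j-i)$. By Lemma 3(a), this has probability at most $4e^{-\varepsilon c(j-i)/2}$. Summing over pairs gives $E_\theta N(Y)\le Ck\exp(-r^{-1/5}/2)\le Ckr^4$.

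(b) We have $\sum_F\chi_F\partial_i\chi_F=0$ and
$$h_i^2=\sum_F\chi_F^2(h^F_i)^2-\sum_F\chi_F^2(h_i^F-h_i)^2 .$$
Hence
$$Q_w(h)-\sum_F\chi_F^2Q_w(h^F)=\sum_{F,i}\Big\{4\chi_F\,\partial_i\chi_F\,(h_i^F-h_i)-\frac{\chi_F^2(h_i^F-h_i)^2}{w(y_i)}\Big\}\le8\sum_F|\nabla\chi_F|^2 .$$
The vector $(\chi_F)_F$ is the tensor product of the unit vectors $(\cos\alpha_e,\sin\alpha_e)$. Its derivatives with respect to the different angles $\alpha_e$ are therefore orthonormal, and $\sum_F|\nabla\chi_F|^2=\sum_e|\nabla\alpha_e|^2\le8N/c^2$. $\square$

## 3. Minimaxity Results

We bound $M$ from below by a Bayes risk and from above by the maximum risk of an estimator. Both the prior and the estimator are built from the determinants of Lemma 2.

### 3.1. *Squared error loss*

When $\rho\le1/32$, take $r=\rho$ in Definition 2; then $\eta\le1$ by Lemma 1. Let $\tilde\lambda_j$, $\tilde\Lambda_l$ and $\tilde u_l$ be the eigenvalues, their partial sums, and the determinants for $-4\psi''+q\psi$ on $J'$. For a set $F$, with $I=I(F)$, put
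$$h^F_i(y)=2\,\partial_{y_i}\log\tilde u_{|I|}(y_I)\quad(i\in I),\qquad h_i^F=0\quad(i\notin I).$$
Then $h^*=\sum_F\chi_F^2h^F$ is a bounded field, and our estimator is $d^*=d_{h^*}$. Projecting $d^*$ onto $\Theta$ can only reduce its loss.

**Theorem 1.** *(a) For all $n,k,a,b$, we have $M\ge k-\Lambda_k-4k/n$.*

*(b) If $\rho\le1/32$, then $\sup_\Theta R(\theta,d^*)\le k-\Lambda_k+Ck\rho^{12/5}$.*

*(c) For all $n,k,a,b$, we have $|M-k+\Lambda_k|\le Ck\rho^{12/5}$. In particular, if $k/\ell\to0$, then*
$$V=\frac{\sigma^2}{n}\Big\{k-(1+o(1))\sum_{j=1}^k\lambda_j\Big\}.$$

**Proof.** (a) Let $u=u_k$ be the determinant for the operator of Definition 1, and give $\theta$ the prior density $u^2$. Write $v_i=v(\theta_i)$, and let $P_\theta(x)$ be the probability function of the data. Since $v_i\,\partial_i\log P_\theta=Z_i-\theta_i$,
$$\partial_i(v_iP_\theta u^2)=(Z_i-\theta_i+D_i)P_\theta u^2,\qquad D_i=v'(\theta_i)+2v_i\,\partial_iu/u .$$
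The left side integrates to zero over $\Theta$, as $u$ vanishes on the boundary. Hence $E[\phi\cdot(Z_i-\theta_i)]=-E[\phi D_i]$ for every statistic $\phi$. Writing an arbitrary estimator as $d_i=Z_i+\phi_i$, we obtain
$$E(d_i-\theta_i)^2=Ev_i-2E\phi_iD_i+E\phi_i^2\ge Ev_i-ED_i^2 .$$
Integrating the cross term in $ED_i^2$ by parts gives
$$ED_i^2=4\int v_i^2(\partial_iu)^2-\int(v'^2+2vv'')(\theta_i)\,u^2\le4\int(\partial_iu)^2+\frac4n .$$
Sum over $i$ and apply Lemma 2. The Bayes risk is at least $k-\Lambda_k-4k/n$.

(b) We first control the effect of the shifts. For real $t$ and $s$,
$$q(t+s)\le(1+\varepsilon)q(t)+\tau|s|+2s^2/(\varepsilon n).$$
Recall that $\tau k\le\rho^3$, $k^2/n\le\rho^4$ and $c\rho=\varepsilon$. So for any shift $s$, random or not, with $Es^2\le Cc^2k^2$,
$$Eq(t+s)\le(1+\varepsilon)q(t)+C\varepsilon\rho^2 . \tag{3}$$
By Lemma 3(a), this applies to $t=\theta_i$ and $t+s=Y_i$.

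Next we compare the spectra on $J$ and $J'$. Since $J\subset J'$, we have $\tilde\lambda_j\le\lambda_j\le C\rho^2$ for $j\le k$. The length $\ell'$ of $J'$ satisfies $\ell'\le\ell+6ck\le(1+6\varepsilon)\ell$, and the increasing affine bijection $T:J'\to J$ moves points by at most $6ck$. Transporting test functions by $T$, and using (3) and the min-max principle, gives $\lambda_j\le(1+6\varepsilon)^2\tilde\lambda_j+C\varepsilon\rho^2$. Therefore
$$\tilde\Lambda_k\ge\Lambda_k-C\varepsilon k\rho^2 .$$

Now consider a point where $\chi_F\ne0$, and put $I=I(F)$. By Lemma 2 and (2),
$$Q(h^F)=\frac{4\Delta\tilde u_{|I|}}{\tilde u_{|I|}}=\sum_{i\in I}q(y_i)-\tilde\Lambda_{|I|}\le\sum_{i=1}^kq(y_i)-\tilde\Lambda_k+2\tilde\lambda_kN(y),$$
with the convention that the first three expressions are $0$ if $I$ is empty. Lemma 4 and (3) then give, for every $\theta\in\Theta$,
$$E_\theta Q(h^*)(Y)\le(1+\varepsilon)\sum_iq(\theta_i)-\Lambda_k+C\varepsilon k\rho^2 .$$
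Insert this into Lemma 3(c). Since $(1-2\varepsilon)(1+\varepsilon)\le1-\varepsilon$, the terms in $q(\theta_i)$ have a nonpositive total. Since also $\eta^2\le5\rho^4$ and $\Lambda_k\le Ck\rho^2$, we obtain $R(\theta,d^*)\le k-\Lambda_k+C\varepsilon k\rho^2$. Finally, $\varepsilon\rho^2=\rho^{12/5}$.

(c) For $\rho\le1/32$, combine (a) and (b), noting that $1/n\le\rho^4$. For larger $\rho$, the bound follows from $0\le M\le k$ and $\Lambda_k\le Ck\rho^2$. The last statement follows from Lemma 1. $\square$

The range $k=o(\ell)$ is exactly the range in which the restrictions have no first-order effect.

**Corollary 1.** *For all $n,k,a,b$, we have $1-M/k\asymp\min(1,\rho^2)$. Hence $V\sim k\sigma^2/n$ if and only if $k/\ell\to0$.*

**Proof.** The upper bound follows from Theorem 1(a) and $M\ge0$. By Theorem 1(c) and Lemma 1, there is an absolute $r_0>0$ such that, in any dimension $j$ with $\rho(j)\le r_0$, the minimax risk is at most $j-j\rho(j)^2/C$. It remains to show that $1-M/k\ge1/C$ when $\rho>r_0$.

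If $\rho(1)>r_0$, then $\ell\le C$ by (1). The estimator $\ell^2Z/(1+\ell^2)$ has risk at most $k\ell^2/(1+\ell^2)$, which suffices.

Otherwise, let $j<k$ be the largest integer with $\rho(j)\le r_0$. Then $\rho(j)\ge\rho(j+1)/2>r_0/2$. Form $\lfloor k/j\rfloor\ge k/(2j)$ blocks of $j$ consecutive coordinates. Use a minimax estimator on each block, and $Z_i$ on the remaining coordinates. The risk is at most $k-k/C$. $\square$

The eigenvalues can be evaluated in the main cases.

**Corollary 2.** *Let $a,b$ be fixed, $n\to\infty$ and $k=o(\sqrt n)$.*

*(a) If $a<1/2<b$, then $V=\dfrac k{4n}-(1+o(1))\dfrac{k^2}{2n^{3/2}}$.*

*(b) If $b=1/2$, then $V=\dfrac k{4n}-(1+o(1))\dfrac{k(2k+1)}{2n^{3/2}}$.*

*(c) If $b<1/2$, and $-z_1>-z_2>\cdots$ are the zeros of the Airy function $\mathrm{Ai}$, then*
$$V=\frac{kb(1-b)}n-(1+o(1))\frac{\{2b(1-b)(1-2b)\}^{2/3}}{n^{4/3}}\sum_{j=1}^kz_j .$$

*If instead $b=1-a$ varies with $n$, and $m=\sqrt n(1-2a)$ satisfies $k/m\to0$ and $m^2/(k\sqrt n)\to0$, then*
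$$4nV=k-(1+o(1))\frac{\pi^2k(k+1)(2k+1)}{6m^2}.$$

**Proof.** In cases (a)–(c), consider the model operator $-4\psi''+q_0\psi$ on $J_0$, with eigenvalues $\nu_j$, given by:

- in case (a), $J_0=\mathbb R$, $q_0=t^2/n$ and $\nu_j=2(2j-1)/\sqrt n$;
- in case (b), $J_0=(-\infty,0]$, $q_0=t^2/n$ and $\nu_j=2(4j-1)/\sqrt n$;
- in case (c), $J_0=(-\infty,0]$, $q_0=\tau|t|$ and $\nu_j=(2\tau)^{2/3}z_j$.

By Theorem 1, it suffices to prove that $\lambda_j\sim\nu_j$ uniformly in $j\le k$. The min-max principle gives $\nu_j\le\lambda_j$, so $\nu_k\to0$.

For the converse, fix a small $s>0$. On $J_0\cap\{|t|\le s\sqrt n\}\subset J$ we have $q\le(1+O(s))q_0$. Choose smooth $\chi,\tilde\chi$ with $\chi^2+\tilde\chi^2=1$ and derivatives $O(1/(s\sqrt n))$, such that $\chi=1$ for $|t|\le s\sqrt n/2$ and $\chi=0$ for $|t|\ge s\sqrt n$. Let $\psi$ be a unit vector in the span of the first $j$ model eigenfunctions. Since $q_0(s\sqrt n/2)$ is a positive constant,
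$$\int(\chi\psi)^2\ge1-\nu_k/q_0(s\sqrt n/2)=1-o(1).$$
The model energies of $\chi\psi$ and $\tilde\chi\psi$ add up to that of $\psi$ plus $4\int(\chi'^2+\tilde\chi'^2)\psi^2$. So the model energy of $\chi\psi$ is at most $\nu_j+O(1/(s^2n))=(1+o(1))\nu_j$. Thus $\lambda_j\le(1+O(s)+o(1))\nu_j$, and we let $s\to0$.

In the last case, $J=[-m,m]$ and $0\le\lambda_j-\pi^2j^2/m^2\le m^2/n=o(k^2/m^2)$. $\square$

The cases $a\ge1/2$ follow by replacing $p$ with $1-p$ and reversing the order of the coordinates.

**Remark 1.** *The proof of Theorem 1 also applies to independent $Z_i\sim N(\theta_i,1)$ with $0\le\theta_1\le\dots\le\theta_k\le\ell$. One sets $v=1$, replaces $q$, $\tau$, $\eta$ and $1/n$ by $0$, and uses Stein's identity in Lemma 3(b), with $Z^*=Z$. The minimax risk of this isotonic regression problem is therefore*
$$k-\frac{2\pi^2k(k+1)(2k+1)}{3\ell^2}+O\big(k(k/\ell)^{12/5}\big),$$
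*uniformly in $k$ and $\ell$. For $k=1$ this recovers the expansion of Bickel (1981).*

### 3.2. *Least favourable priors*

Call a sequence of priors on $\Theta$ *asymptotically least favourable* if $M-B(\pi)=o(k\rho^2)$. This includes every sequence of exactly least favourable priors. By Theorem 1(a), when $\rho\to0$ such a sequence satisfies
$$B(\pi)\ge k-\Lambda_k-o(k\rho^2). \tag{4}$$

**Theorem 2.** *Let the priors $\pi$ be asymptotically least favourable.*

*(a) Let $k$ be fixed and $\ell\to\infty$. Then $E_\pi\phi(\rho\theta)-\int_\Theta\phi(\rho t)u_k^2(t)\,dt\to0$ for every bounded continuous $\phi$, where $u_k$ is the determinant for the operator of Definition 1. In particular, for fixed $a<1/2<b$, the vector with coordinates $2n^{1/4}(p_i-1/2)$ converges in law to the density proportional to*
$$\prod_{i<j}(x_j-x_i)^2\,e^{-|x|^2/2},\qquad x_1<\dots<x_k .$$
*This is the law of the ordered eigenvalues of the $k\times k$ Gaussian unitary ensemble.*

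*(b) Let $a<1/2<b$ be fixed, and let $k\to\infty$ with $k=o(\sqrt n)$. Then the empirical distribution of the $k$ numbers $2n^{1/4}(p_i-1/2)/\sqrt k$ converges weakly, in probability, to the semicircle law with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$.*

**Proof.** Take $r=\rho$ in Definition 2.

(a) Let $f$ be the marginal density of $Y$ under $\pi$, and put $g=\sqrt f$. As $f$ is a finite mixture of products of logistic densities, $h=\nabla\log f$ is a bounded field. Integration by parts gives $EQ(h)(Y)=-4\int|\nabla g|^2$. Integrate Lemma 3(c) with respect to $\pi$, and use (3) and (4), to get
$$\int\Big\{4|\nabla g|^2+\sum_iq(y_i)g^2\Big\}\le\Lambda_k+o(\rho^2). \tag{5}$$

Let $\hat g^2$ be the density of $\rho Y$, with $\hat g\ge0$. After this rescaling, the energy in (5) is divided by $\rho^2$, the interval becomes $\rho J$, and the potential becomes $\tau\rho^{-3}|x|+n^{-1}\rho^{-4}x^2$. By the definition of $\rho$,
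$$\frac k{\rho\ell}+\Big(\frac{k\tau}{\rho^3}\Big)^{1/3}+\Big(\frac k{\sqrt n\rho^2}\Big)^{1/2}=1 .$$
So any subsequence has a further subsequence along which the interval and the potential converge to limits $J_0$ and $q_0$. Here $J_0$ has length at least $k$, and either $J_0$ is bounded or $q_0\ne0$.

Lemma 2 applies to the limiting operator. Let $\Lambda^0$ be its minimal energy and $u^0$ its positive minimizer on the chamber $W_k$. Test functions compactly supported in $W_k$ show that $\limsup\Lambda_k/\rho^2\le\Lambda^0$.

By Lemma 3(a), $\rho(Y-\theta)\to0$ in probability. The densities $\hat g^2$ are tight: this follows from the last fact if $J_0$ is bounded, and from (5) otherwise. By (5), the functions $\hat g$ are also bounded in $H^1(\mathbb R^k)$. Rellich's theorem gives a subsequence converging in $L^2$ to some $g_0\ge0$ of norm one.

Since $\theta\in\Theta$ and $\rho(Y-\theta)\to0$, the function $g_0$ vanishes almost everywhere outside the convex set $W_k$. Hence $g_0\in H_0^1(W_k)$. By lower semicontinuity, its energy is at most $\Lambda^0$, and so $g_0=u^0$ by Lemma 2. Thus $\rho\theta$ converges in law to $(u^0)^2$.

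The same argument applies with $g$ replaced by $u_k$, extended by zero, and gives the same limit. This proves the first claim.

For fixed $a<1/2<b$, we have $\rho\sim\sqrt k\,n^{-1/4}$. In the variable $n^{-1/4}\theta$, the limiting operator is a multiple of $-4\psi''+x^2\psi$ on $\mathbb R$. Its eigenfunctions are $He_j(x)e^{-x^2/4}$, where $He_j$ is the Hermite polynomial of degree $j\ge0$. The determinant is thus proportional to $\prod_{i<j}(x_j-x_i)e^{-|x|^2/4}$.

(b) Here $q(t)=t^2/n$ and $\rho^2\sim k/\sqrt n$. For $x_1<\dots<x_l$, put
$$A_i(x)=2\sum_{j\ne i}\frac1{x_i-x_j}-x_i .$$
This is twice the logarithmic gradient of the Hermite determinant, so $Q(A)=|x|^2-2l^2$ by Lemma 2.

Let $\gamma=\gamma^{(l)}$ be the increasing vector of zeros of $He_l$. The equation $He_l''-xHe_l'+lHe_l=0$ shows that $A(\gamma)=0$. Since $\sum_{i<j}\log(x_j-x_i)$ is concave, $A(x)\cdot(x-\gamma)\le-|x-\gamma|^2$. Therefore $G(x)=A(x)+x-\gamma$ satisfies
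$$Q(G)=Q(A)+2l+2A\cdot(x-\gamma)+|x-\gamma|^2\le|x|^2-2l^2+2l-|x-\gamma|^2 .$$

For a set $F$, put $I=I(F)$, $l=|I|$ and $x=n^{-1/4}y_I$. Let $h^F$ equal $n^{-1/4}G(x)$ in the coordinates of $I$, and $0$ in the others. Apply Lemmas 3(c) and 4 to $h=\sum_F\chi_F^2h^F$, together with (2) and (3), as in the proof of Theorem 1. If $y=Y$ and $F$ is drawn with conditional probabilities $\chi_F^2(Y)$, the result is
$$B(\pi)\le k-(1-2\varepsilon)n^{-1/2}\big\{2k^2-2k+E|x-\gamma^{(l)}|^2\big\}+C\varepsilon k\rho^2 .$$
By (4) and the proof of Corollary 2, $B(\pi)\ge k-(2+o(1))k^2/\sqrt n$. Since $k\to\infty$, it follows that $E|x-\gamma^{(l)}|^2=o(k^2)$.

We also have $E(k-l)=o(k)$, by (2) and Lemma 4(a), and $n^{-1/2}E(Y_i-\theta_i)^2\le C\varepsilon^2k=o(k)$. Hence, for bounded Lipschitz $\phi$,
$$\frac1k\sum_{i=1}^k\phi\Big(\frac{\theta_i}{n^{1/4}\sqrt k}\Big)-\frac1k\sum_{j=1}^l\phi\Big(\frac{\gamma_j^{(l)}}{\sqrt k}\Big)\to0\quad\text{in }L^1 .$$
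Finally, $l/k\to1$ in probability, and the empirical distribution of the coordinates of $\gamma^{(l)}/\sqrt l$ tends to the semicircle law as $l\to\infty$ (see, e.g., Gawronski, 1987). $\square$

**Remark 2.** *For fixed $a<1/2<b$ and $k=o(\sqrt n)$, one may use $A$ in place of $G$ in the last construction. The same calculation shows that the resulting estimator attains the expansion of Corollary 2(a). With $\hat p_i=X_i/n$, it is a shifted, smoothed and thinned version of*
$$\hat p_i-\frac{\hat p_i-1/2}{\sqrt n}+\frac1{2n}\sum_{j\ne i}\frac1{\hat p_i-\hat p_j}.$$
*The first correction is, to leading order, the Hodges–Lehmann shrinkage towards $1/2$. The second pushes the estimates away from one another.*

### 3.3. *Information-normalized loss*

We now turn to the loss $\sum_i(\delta_i-p_i)^2/\{p_i(1-p_i)\}$, with minimax risk $V^{\rm norm}$. In this subsection $0<a<b<1$ are fixed, and constants may depend on them. Let $\mu_1<\mu_2<\cdots$ be the Dirichlet eigenvalues of $-4\{p(1-p)\psi'\}'$ on $[a,b]$. They do not depend on $n$, and $\mu_j\asymp j^2$.

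**Theorem 3.** *For fixed $0<a<b<1$ and $k=o(\sqrt n)$,*
$$V^{\rm norm}=\frac kn-\Big\{1+O\big((k/\sqrt n)^{2/5}\big)\Big\}\frac1{n^2}\sum_{j=1}^k\mu_j .$$

**Proof.** Multiplied by $n$, the loss is $\sum_i(d_i-\theta_i)^2/v(\theta_i)$. The operator $-4(v\psi')'$ on $J$ has eigenvalues $\mu_j/n$. Put $S=\sum_{j\le k}\mu_j/n$ and $r=k/\sqrt n$, so that $S\asymp kr^2$.

For the lower bound, use the prior $u^2$, where $u$ is the determinant of order $k$ for this operator. Since $\partial_i(P_\theta u^2)$ integrates to zero over $\Theta$, any estimator $d_i=Z_i+\phi_i$ satisfies
$$E\frac{(d_i-\theta_i)^2}{v(\theta_i)}=1-4E\Big[\phi_i\frac{\partial_iu}u\Big]+E\frac{\phi_i^2}{v(\theta_i)}\ge1-4\int v(\theta_i)(\partial_iu)^2 .$$
Summing over $i$ gives $nV^{\rm norm}\ge k-S$.

For the upper bound, it suffices by the minimax theorem to bound the Bayes risk of an arbitrary prior $\pi$. Use Definitions 2 and 3 with the present $r$, taking $n$ large enough that $\eta\le1$ and $r\le1/32$. Let $T:J'\to J$ be the increasing affine bijection. Choose a smooth $w:\mathbb R\to[1/C,2]$, with bounded derivative, that equals $v\circ T$ on $J'$. With $f$ the marginal density of $Y$, put
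$$h_i(y)=w(y_i)\,\partial_i\log f(y),\qquad \mathcal I=\sum_iE\big[w(Y_i)\{\partial_i\log f(Y)\}^2\big].$$
Then $|h_i|\le2\varepsilon$, and $\sum_iE\partial_ih_i(Y)=-\mathcal I$.

If $|\zeta_i|\le c$, then $Y_i\in J'$ and $|T(Y_i)-\theta_i|\le10ck$, so that $|w(Y_i)-v(\theta_i)|\le Cck/\sqrt n=C\varepsilon$. By Lemma 3(a), the complementary event has probability at most $Cr^4$. Hence
$$\sum_iE[h_i(Y)^2/v(\theta_i)]\le(1+C\varepsilon)\mathcal I+Ckr^4 .$$
By Lemma 3(b), and since $\eta^2\le Cr^2$, the average risk of $Z+\bar h(Z)$ is at most
$$k+\sum_iE\Big[2\partial_ih_i(Y)+4\eta\varepsilon^2|h_i(Y)|+\frac{h_i(Y)^2}{v(\theta_i)}\Big]\le k-(1-C\varepsilon)\mathcal I+C\varepsilon kr^2 . \tag{6}$$

It remains to bound $\mathcal I$ from below. For every field $\tilde h$, integrating by parts and completing the square gives $EQ_w(\tilde h)(Y)\ge-\mathcal I$. The operator $-4(w\psi')'$ on $J'$ has eigenvalues $(\ell/\ell')^2\mu_j/n$, where $\ell'\le(1+C\varepsilon)\ell$ is the length of $J'$. Let $\tilde u_l$ be its determinants. For $I=I(F)$, put $h_i^F=2w(y_i)\,\partial_{y_i}\log\tilde u_{|I|}(y_I)$ if $i\in I$, and $h^F_i=0$ otherwise. By Lemma 2 and (2), wherever $\chi_F\neq0$,
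$$Q_w(h^F)=-(\ell/\ell')^2\sum_{j\le|I|}\mu_j/n\le-(1-C\varepsilon)S+CN .$$
Lemma 4, applied to $\tilde h=\sum_F\chi_F^2h^F$, now gives $\mathcal I\ge S-C\varepsilon kr^2$. With (6), the Bayes risk of $\pi$ is at most $k-S+C\varepsilon S$. $\square$

When also $k\to\infty$, the Sturm–Liouville asymptotics $\mu_j\sim\pi^2j^2/(\arcsin\sqrt b-\arcsin\sqrt a)^2$ make the result explicit:
$$V^{\rm norm}=\frac kn-(1+o(1))\frac{\pi^2k^3}{3n^2(\arcsin\sqrt b-\arcsin\sqrt a)^2}.$$
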